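\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of the Oracle Property for\\ Aggregated Intersection Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of \citet{Sem}: the envelope score estimator of an averaged minimum of regression functions behaves as if the minimizer were known. The proof fixes one non-random set, the covariate values at which the minimum is nearly tied, and expands one square. It needs no auxiliary lemma, and it yields an explicit finite-sample bound on the distance between the estimator and its oracle. Consistency of the variance estimator and validity of the multiplier bootstrap follow in a few lines each.
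\end{abstract}

\section{Introduction}

Many sharp bounds in economics are obtained by finding the tightest of several constraints at each covariate value and averaging the result. Bounds on distributional effects \citep{FanPark} have this form, and so does the welfare of the best treatment rule \citep{QianMurphy,LvdL}. The researcher does not know which constraint binds and has to estimate it. The question is whether the resulting mistakes affect inference.

\citet[Theorem 1]{Sem} shows that, to first order, they do not. For the parameter
\[
\psi_0=\E\Big[\min_{t\in\T}\phi(t,\nu_0(X))\Big],
\]
the cross-fitted envelope score estimator is within $o_P(N^{-1/2})$ of an oracle that knows the minimizer and the nuisance functions.

This paper reduces that theorem to a count. If the first stage is accurate to $o(N^{-1/4})$, a wrong index can be chosen only where the true minimum is tied to within $o(N^{-1/4})$. By the margin assumption, $o(N^{3/4})$ observations are expected to fall there. At each of them, a wrong index shifts the mean by $o(N^{-1/4})$ and contributes a bounded variance. The total shift is therefore $o(N^{1/2})$ and the total variance is $o(N)$, and both are negligible. The formal argument consists of two conditional inequalities for one observation and the formula for the second moment of an i.i.d.\ sum. It proves the full theorem, under a somewhat weaker small bias condition, together with a finite-sample bound.

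Section \ref{sec:lit} compares the argument with earlier ones. Sections \ref{sec:setup} and \ref{sec:overview} define the parameter and the estimator. Section \ref{sec:theory} contains the assumptions and theorems, and Section \ref{sec:appl} specializes them to treatment choice. Appendix \ref{sec:proofs} collects the proofs, beginning with the main one.

\subsection{Literature Review}
\label{sec:lit}

The argument draws on two bodies of work.

\paragraph{Debiased inference on bounds.}
The closest proofs are those of \citet{Sem}, \citet{Kallus} and \citet{Levis}. \citet{Sem} splits the error into a nuisance term and a misclassification term. That proof introduces two gap functions and a misclassification event, all depending on the first stage, bounds two moments of each term, and concludes by Lemma A.3 of \citet{SemCher}. The variance estimator requires a second decomposition, and the bootstrap is deduced from the theory in \citet{SemJoE}. For averages of hinge functions, \citet[Theorems 4 and 5]{Kallus} first proves a perturbation theorem for the score and then derives the oracle property from it. For Balke--Pearl bounds, \citet[Theorem 2]{Levis} treat an empirical process remainder and a bias remainder separately. \citet{BenMichael} develops related theory for conditional linear programs.

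The present proof divides the covariate space, once and before any data are seen. Off the set of near ties there is no misclassification to analyze. On that set, crude bounds suffice, and it does not matter whether a mistake was actually made. The gap functions, the misclassification event, the separate remainders and the external lemma all become unnecessary. The margin assumption is used once, to bound a single number.

\paragraph{Classification and statistical treatment choice.}
The mechanism behind the proof is known, and only its arrangement is claimed here. The margin assumption goes back to \citet{MT}. That a plug-in rule errs only near the decision boundary, and at small cost there, is the idea of Lemma 5.1 in \citet{AT}. \citet{QianMurphy} and \citet{LvdL} use comparisons of this kind for treatment rules. Conditioning on the training folds is the device of \citet{Schick} and \citet{DML}. Exact ties, which the theorem excludes, are handled by sequential refitting in \citet{LvdL}, by smoothing in \citet{Whitehouse}, and under stability and locality conditions in \citet{Fava}. Those results concern other estimators or other hypotheses.

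\section{Setup}
\label{sec:setup}

The notation follows \citet{Sem}. The data $W_1,\dots,W_N$ are i.i.d.\ copies of a vector $W$ that contains the covariates $X\in\mathcal X$. The set $\T$ is finite, each $\phi(t,\cdot):\mathbb R^d\to\mathbb R$ is known, and $\nu_0:\mathcal X\to\mathbb R^d$ is unknown. Each $t\in\T$ has a signal $\rho(W,t,\xi)$, which is conditionally unbiased at the true value $\xi_0$ of a nuisance function $\xi$:
\begin{equation}
\label{eq:signal}
\E[\rho(W,t,\xi_0)\mid X]=\phi(t,\nu_0(X)).
\end{equation}
All functions are measurable, and ties in any $\arg\min$ are broken by a fixed measurable rule. With $t_0(x):=\arg\min_{t\in\T}\phi(t,\nu_0(x))$, equation \eqref{eq:signal} gives
\[
\psi_0:=\E\Big[\min_{t\in\T}\phi(t,\nu_0(X))\Big]=\E[\rho(W,t_0(X),\xi_0)].
\]
Write $V_0:=\operatorname{Var}\rho(W,t_0(X),\xi_0)$.

\begin{example}[Optimal Welfare]
\label{ex:welfare}
Let $W=(D,X,Y)$, with treatment $D\in\T$ and outcome $Y$. Put $\nu_{t0}(x)=\E[Y\mid D=t,X=x]$, $\mu_{t0}(x)=\Pr(D=t\mid X=x)$ and $\phi(t,v)=-v_t$. Under unconfoundedness, $-\psi_0$ is the largest welfare that a treatment rule can attain. With $\xi=(\nu,\mu)$, the signal of \citet{RR} is
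\[
\rho(W,t,\xi)=-\nu_t(X)-\frac{1\{D=t\}}{\mu_t(X)}\,(Y-\nu_t(X)).
\]
\end{example}

\section{Overview of Estimation and Inference}
\label{sec:overview}

The following constructions are those of \citet{Sem}.

\begin{definition}[Cross-Fitting]
Fix $K\ge2$. Independently of the data, partition $\{1,\dots,N\}$ into folds $J_1,\dots,J_K$ of size $n=N/K$. Compute $(\widehat\xi_k,\widehat\nu_k)$ from the observations outside $J_k$, and set $\widehat t_k(x):=\arg\min_{t\in\T}\phi(t,\widehat\nu_k(x))$.
\end{definition}

\begin{definition}[Estimator and Oracle]
For $i\in J_k$, let $\widehat\rho_i:=\rho(W_i,\widehat t_k(X_i),\widehat\xi_k)$ and $\rho_i:=\rho(W_i,t_0(X_i),\xi_0)$. The envelope score estimator, its oracle and the variance estimator are
\[
\widehat\psi:=\frac1N\sum_{i=1}^N\widehat\rho_i,\qquad
\bar\psi:=\frac1N\sum_{i=1}^N\rho_i,\qquad
\widehat V:=\frac1N\sum_{i=1}^N\widehat\rho_i^{\,2}-\widehat\psi^{\,2}.
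\]
\end{definition}

\begin{definition}[Multiplier Bootstrap]
Draw i.i.d.\ standard exponential weights $e_1,\dots,e_N$ independently of everything else, and let $\bar e$ be their average. Put $\widetilde\psi:=(N\bar e)^{-1}\sum_i e_i\widehat\rho_i$. Let $\widehat c(a)$ be the $a$-quantile of $\sqrt N(\widetilde\psi-\widehat\psi)$ given the data and the folds.
\end{definition}

The plug-in and bootstrap confidence intervals are
\[
CI_{1-\alpha}:=\Big(\widehat\psi\pm z_{1-\alpha/2}\sqrt{\widehat V/N}\Big),\qquad
CI^b_{1-\alpha}:=\Big(\widehat\psi+\frac{\widehat c(\alpha/2)}{\sqrt N},\ \widehat\psi+\frac{\widehat c(1-\alpha/2)}{\sqrt N}\Big),
\]
where $z_a$ is the standard normal $a$-quantile.

\section{Theoretical Results}
\label{sec:theory}

Assumptions and theorems are numbered as in \citet{Sem}. Each assumption is followed by a comparison with its original form.

\subsection{Assumptions}

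Let $\Xi_N\ni\xi_0$ and $\T^\nu_N\ni\nu_0$ be non-random sets of functions. The effect of using $\xi$ in place of $\xi_0$, with the index held fixed, is measured by
\begin{align*}
b_\xi(X)&:=\max_{t\in\T}\big|\E[\rho(W,t,\xi)-\rho(W,t,\xi_0)\mid X]\big|,\\
\lambda_\xi(X)&:=\max_{t\in\T}\E[(\rho(W,t,\xi)-\rho(W,t,\xi_0))^2\mid X].
\end{align*}

\begin{assumption}[Small Bias Condition]
\label{ass:bias}
With probability tending to one, $\widehat\xi_k\in\Xi_N$ for all $k$. Moreover,
\[
B_N:=\sqrt N\sup_{\xi\in\Xi_N}\E\, b_\xi(X)=o(1),\qquad
\Lambda_N:=\sup_{\xi\in\Xi_N}\E\,\lambda_\xi(X)=o(1).
\]
\end{assumption}

The original condition has suprema over $x$ in place of these two expectations, so it implies Assumption \ref{ass:bias}.

\begin{assumption}[Rate]
\label{ass:rate}
With probability tending to one, $\widehat\nu_k\in\T^\nu_N$ for all $k$. Every $\nu\in\T^\nu_N$ satisfies $\sup_x\|\nu(x)-\nu_0(x)\|\le\nu_N^\infty$, where $\nu^\infty_N=o(N^{-1/4})$.
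\end{assumption}

This assumption is unchanged.

\begin{assumption}[Regularity Conditions]
\label{ass:reg}
There are constants $B_\rho,B_\phi$ such that, for all $t\in\T$, $\xi\in\Xi_N$, $\nu\in\T_N^\nu$ and $x\in\mathcal X$,
\[
\E[\rho^2(W,t,\xi)\mid X]\le B_\rho^2\ \text{ a.s.},\qquad
|\phi(t,\nu(x))-\phi(t,\nu_0(x))|\le B_\phi\|\nu(x)-\nu_0(x)\|.
\]
\end{assumption}

The first inequality covers both the bounded signals of the original assumption and the second-moment version in its footnote. The second is the mean value form of the original bound on the derivative of $\phi$ over a neighborhood of $\nu_0$. The original proof uses that bound in exactly this form.

\begin{assumption}[Margin Assumption]
\label{ass:margin}
There are constants $\bar B,\delta>0$ such that, for all distinct $s,t\in\T$ and all $u\in(0,\delta)$,
\[
\Pr\big(0\le\phi(s,\nu_0(X))-\phi(t,\nu_0(X))\le u\big)\le\bar Bu.
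\]
\end{assumption}

This is the original condition, with separate letters for the index and the threshold. Letting $u\downarrow0$ extends it to $u=0$, so the minimizer is almost surely unique.

\subsection{Discussion of Assumption \ref{ass:margin}}

The statement of Theorem 1 in \citet{Sem} lists only the first three assumptions, but its proof also invokes the margin assumption. The theorem has to be read with that assumption included.

\begin{lemma}[Role of the Margin]
\label{lem:example}
There is a model with bounded signals, linear $\phi(t,\cdot)$ and an almost surely unique minimizer in which Assumptions \ref{ass:bias}--\ref{ass:reg} hold, also in their original form, and $\sqrt N(\widehat\psi-\bar\psi)\to1/3$ in probability.
\end{lemma}

The proof below needs only one consequence of the margin assumption. Put $r_N:=2B_\phi\nu_N^\infty$, and define the set of \emph{near ties} and its probability:
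\begin{align*}
A&:=\{x:\ \phi(t,\nu_0(x))\le\phi(t_0(x),\nu_0(x))+r_N\text{ for some }t\ne t_0(x)\},\\
p_N&:=\Pr(X\in A).
\end{align*}
The set $A$ changes with $N$ but does not depend on the estimates. Once $r_N<\delta$, a union bound over pairs of indices gives
\begin{equation}
\label{eq:p}
p_N\le|\T|^2\bar B\,r_N.
\end{equation}

\subsection{Asymptotic Results}
\label{sec:results}

Let $G_k:=\{\widehat\xi_k\in\Xi_N,\ \widehat\nu_k\in\T_N^\nu\}$ and $G:=\bigcap_kG_k$. By Assumptions \ref{ass:bias} and \ref{ass:rate}, $\Pr(G)\to1$.

\begin{theorem}[Oracle Property]
\label{thm:main}
Let Assumptions \ref{ass:bias}--\ref{ass:margin} hold. For every $N$,
\begin{equation}
\label{eq:main}
\E\big[N(\widehat\psi-\bar\psi)^2\,1_G\big]\le K(\Lambda_N+4B_\rho^2\,p_N)+(B_N+\sqrt N\,r_Np_N)^2.
\end{equation}
Consequently,
\[
\sqrt N(\widehat\psi-\bar\psi)=o_P(1)\qquad\text{and}\qquad\sqrt N(\widehat\psi-\psi_0)\Rightarrow\mathcal N(0,V_0).
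\]
\end{theorem}

The two limits are the conclusion of Theorem 1 in \citet{Sem}. The bound \eqref{eq:main} is a by-product of the proof.

\begin{remark}[Other Margin Exponents]
The proof of \eqref{eq:main} uses neither Assumption \ref{ass:margin} nor any rate of convergence. If the margin bound $\bar Bu$ is replaced by $\bar Bu^\gamma$ with $\gamma>0$, then $p_N=O(r_N^\gamma)$. Both limits then hold whenever $\nu_N^\infty=o(N^{-1/(2+2\gamma)})$. This is the sup-norm rate that \citet{Kallus} and \citet{Levis} obtain for their parameters.
\end{remark}

The other two theorems of \citet{Sem} use the original boundedness condition,
\begin{equation}
\label{eq:bounded}
|\rho(W,t,\xi)|\le B_\rho\quad\text{a.s., for all }t\in\T\text{ and }\xi\in\Xi_N.
\end{equation}

\begin{theorem}[Variance Estimation]
\label{thm:var}
If Assumptions \ref{ass:bias}--\ref{ass:margin} and \eqref{eq:bounded} hold, then
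\[
\widehat V-V_0=O_P\big(\nu_N^\infty+\Lambda_N^{1/2}+N^{-1/2}\big)=o_P(1).
\]
\end{theorem}

The original statement omits the term $N^{-1/2}$. This term is the sampling error of the oracle's sample variance, and it remains even when the first stage is exact.

\begin{theorem}[Bootstrap Inference]
\label{thm:boot}
If Assumptions \ref{ass:bias}--\ref{ass:margin} and \eqref{eq:bounded} hold and $V_0>0$, then for every $\alpha\in(0,1)$,
\[
\Pr\big(\sqrt N(\widehat\psi-\psi_0)\le\widehat c(1-\alpha)\big)\to1-\alpha.
\]
Each of $CI_{1-\alpha}$ and $CI^b_{1-\alpha}$ covers $\psi_0$ with probability tending to $1-\alpha$.
\end{theorem}

The condition $V_0>0$, implicit in the original statement, excludes a degenerate limit.

\section{Application}
\label{sec:appl}

Assumption \ref{ass:bias} averages over the covariates, so mean square rates are enough to verify it. Write $\|f\|_2=(\E f^2(X))^{1/2}$.

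\begin{corollary}[Optimal Welfare]
\label{cor:welfare}
In Example \ref{ex:welfare}, let $|Y|\le1$ and $\mu_{t0}\ge\kappa>0$, and let Assumptions \ref{ass:rate} and \ref{ass:margin} hold. Suppose that, with probability tending to one, every $\widehat\xi_k$ lies in
\[
\Xi_N=\{(\nu,\mu):\ |\nu_t|\le1,\ \mu_t\ge\kappa,\ \|\nu_t-\nu_{t0}\|_2\le a_N,\ \|\mu_t-\mu_{t0}\|_2\le a'_N\text{ for all }t\},
\]
where $a_N$, $a'_N$ and $\sqrt N a_Na'_N$ tend to zero. Then the conclusions of Theorems \ref{thm:main} and \ref{thm:var} hold. If $V_0>0$, so does the conclusion of Theorem \ref{thm:boot}.
\end{corollary}

\appendix
\section{Proofs}
\label{sec:proofs}

\paragraph{Notation.} Write $\Delta_i:=\widehat\rho_i-\rho_i$ and $S_k:=\sum_{i\in J_k}\Delta_i$. The partition is independent of the data and is treated as fixed.

\subsection{Proofs for Section \ref{sec:theory}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
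\textbf{Step 1 (one observation).} Fix non-random $\xi\in\Xi_N$ and $\nu\in\T_N^\nu$. Let $t(x)$ minimize $\phi(\cdot,\nu(x))$, and put $\Delta:=\rho(W,t(X),\xi)-\rho(W,t_0(X),\xi_0)$. The functions $\phi(\cdot,\nu(x))$ and $\phi(\cdot,\nu_0(x))$ differ by at most $r_N/2$, so $t(x)$ minimizes the latter to within $r_N$. In particular, $t(x)=t_0(x)$ off $A$. Given $X$, both indices are constants, and therefore
\begin{equation}
\label{eq:key}
\big|\E[\Delta\mid X]\big|\le b_\xi(X)+r_N1_A(X),\qquad
\E[\Delta^2\mid X]\le\lambda_\xi(X)+4B_\rho^2\,1_A(X).
\end{equation}
Indeed, off $A$ both bounds hold by the definitions of $b_\xi$ and $\lambda_\xi$. On $A$, the first holds by \eqref{eq:signal}: $\E[\rho(W,t(X),\xi)\mid X]$ is within $b_\xi(X)$ of $\phi(t(X),\nu_0(X))$, which is within $r_N$ of $\phi(t_0(X),\nu_0(X))$. The second follows from $(y-z)^2\le2y^2+2z^2$.

\textbf{Step 2 (the sum).} Condition on the observations outside $J_k$, which determine $G_k$. On $G_k$, the variable $S_k$ is a sum of $n$ independent copies of such a $\Delta$. Its conditional second moment is $n\E\Delta^2+n(n-1)(\E\Delta)^2$, so \eqref{eq:key} gives
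\[
\E[S_k^2\,1_{G_k}]\le n(\Lambda_N+4B_\rho^2\,p_N)+n^2(B_N/\sqrt N+r_Np_N)^2.
\]
By the Cauchy--Schwarz inequality, $N(\widehat\psi-\bar\psi)^2\,1_G\le n^{-1}\sum_kS_k^2\,1_{G_k}$, and \eqref{eq:main} follows. Its right side tends to zero, because $r_N=o(N^{-1/4})$ and $p_N=O(r_N)$ by \eqref{eq:p}. Since $\Pr(G)\to1$, Markov's inequality gives $\sqrt N(\widehat\psi-\bar\psi)=o_P(1)$. The Gaussian limit follows from the central limit theorem for $\bar\psi$, an average of i.i.d.\ terms with mean $\psi_0$ and variance $V_0\le B_\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Taking square roots in the second bound of \eqref{eq:key} and applying Jensen's inequality gives $\E|\Delta|\le\Lambda_N^{1/2}+2B_\rho p_N$. After conditioning as in Step 2, the same bound holds for each $\E[|\Delta_i|1_G]$. Let $\bar V:=N^{-1}\sum_i\rho_i^2-\bar\psi^2$. On $G$, condition \eqref{eq:bounded} and the identity $y^2-z^2=(y+z)(y-z)$ give
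\[
|\widehat V-\bar V|\le4B_\rho\,N^{-1}\sum_i|\Delta_i|.
\]
The right side is $O_P(\Lambda_N^{1/2}+\nu_N^\infty)$ by Markov's inequality and \eqref{eq:p}. Finally, $\bar V-V_0=O_P(N^{-1/2})$, because the $\rho_i$ are bounded and i.i.d.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
The Berry--Esseen theorem \citep[Section XVI.5]{Feller} states that, for independent centered $Z_i$ with $\sigma^2=\sum_i\E Z_i^2>0$, the distribution function of $\sum_iZ_i$ is uniformly within $C\sigma^{-3}\sum_i\E|Z_i|^3$ of that of $\mathcal N(0,\sigma^2)$. Here $C$ is an absolute constant. Since $\sum_i(\widehat\rho_i-\widehat\psi)=0$,
\[
\bar e\,\sqrt N(\widetilde\psi-\widehat\psi)=\sum_i N^{-1/2}(e_i-1)(\widehat\rho_i-\widehat\psi).
\]
Given the data, this is such a sum, with $\sigma^2=\widehat V$. On $G\cap\{\widehat V>0\}$, we have $|\widehat\rho_i-\widehat\psi|\le2B_\rho$, so the Berry--Esseen error is at most $2CB_\rho\,\E|e_1-1|^3\,(N\widehat V)^{-1/2}$.

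Now $\widehat V\to V_0>0$ in probability, and $\bar e\to1$ in probability independently of the data. Hence the conditional distribution function of $\sqrt N(\widetilde\psi-\widehat\psi)$ converges uniformly, in probability, to that of $\mathcal N(0,V_0)$. It follows that $\widehat c(a)\to V_0^{1/2}z_a$ in probability for each $a\in(0,1)$. All the claims now follow from Theorem \ref{thm:main}, Slutsky's theorem and the symmetry of the normal law.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:example}]
Let $W=(X,U)$, where $X$ is uniform on $(0,1)$ and $U$ is an independent fair sign. Take $\T=\{0,1\}$, $\phi(t,v)=tv$, $\nu_0(x)=x^2$ and $\rho(W,t)=U+tX^2$. The unique minimizer is $t_0\equiv0$. The signal involves no $\xi$, so $b_\xi=\lambda_\xi=0$. Let $\widehat\nu_k=\nu_0-N^{-1/3}$, and let $\T_N^\nu$ be the closed sup-norm ball of radius $N^{-1/3}$ around $\nu_0$. Assumptions \ref{ass:bias}--\ref{ass:reg} then hold, in both forms, with $B_\rho=2$ and $B_\phi=1$. Almost surely,
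\[
\sqrt N(\widehat\psi-\bar\psi)=N^{-1/2}\sum_iX_i^2\,1\{X_i<N^{-1/6}\}.
\]
This variable has mean $1/3$ and variance at most $N^{-2/3}$.
\end{proof}

\subsection{Proof for Section \ref{sec:appl}}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
Assumption \ref{ass:reg} and \eqref{eq:bounded} hold with $B_\rho=1+2/\kappa$ and $B_\phi=1$. Suppressing the argument $X$,
\[
\rho(W,t,\xi)-\rho(W,t,\xi_0)=(\nu_{t0}-\nu_t)\Big(1-\frac{1\{D=t\}}{\mu_t}\Big)+1\{D=t\}(Y-\nu_{t0})\frac{\mu_t-\mu_{t0}}{\mu_t\mu_{t0}}.
\]
This difference has conditional mean $(\nu_{t0}-\nu_t)(\mu_t-\mu_{t0})/\mu_t$. Its absolute value is at most $\kappa^{-1}|\nu_t-\nu_{t0}|+2\kappa^{-2}|\mu_t-\mu_{t0}|$. Bounding each maximum over $t$ by a sum and using the Cauchy--Schwarz inequality gives
\[
B_N\le|\T|\kappa^{-1}\sqrt N a_Na'_N,\qquad
\Lambda_N\le|\T|(\kappa^{-1}a_N+2\kappa^{-2}a'_N)^2.
\]
Both tend to zero, so Assumption \ref{ass:bias} holds.
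\end{proof}

\end{document}
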